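# Large populations do not rescue discrete self-adaptation: Divergence of a coordinate-wise (1, λ)-ES on smooth convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A self-adaptive $(1,\lambda)$-ES with discrete mutation is known to converge on symmetric unimodal functions of one variable when $\lambda$ is large, and a coordinate-wise version converges on separable unimodal functions. We show that this theory cannot be extended to all smooth convex functions. Under Hart's conditions on the step length factors, and in a large fixed dimension, we construct a real-analytic, strictly convex function with a Lipschitz gradient and a unique minimizer on which the coordinate-wise ES fails for every sufficiently large $\lambda$. From every initial state, all step lengths grow exponentially with positive probability. The function can be scaled to make this probability arbitrarily close to one for unit initial step lengths and any starting point in the unit box. There is a similar example that is strongly convex, although its gradient is not Lipschitz. In contrast, we prove convergence on every positive definite quadratic, with a population size that depends on neither the dimension nor the condition number.

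**Keywords** Divergence · Evolution Strategies · Self-adaptation · Convex optimization · Discrete mutation

## 1 Introduction

Self-adaptive evolution strategies (ESs) control their step lengths through selection alone. They commonly discard the parent in every iteration, so the objective value can increase, and a convergence theory must show that these increases are eventually repaid.

Hart [7] proposed that this accounting becomes tractable when mutation has finitely many outcomes. Building on work with DeLaurentis and Ferguson [9], he analyzed a $(1,\lambda)$-ES with six possible offspring. On symmetric unimodal functions of one variable, a weighted sum of the distance to the optimum and the step length is a super-martingale for all large $\lambda$, and the ES converges almost surely. Hart and DeLaurentis [8] treated separable unimodal functions by searching along one random coordinate per iteration. The extension to a much wider class of multi-dimensional problems is posed as a goal in [7, Sect. 4].

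Smooth convex functions are the natural next class. They are unimodal along every coordinate, and a large population almost always finds the best of the six offspring. One might therefore expect convergence for all $\lambda$ above a threshold that depends on the function.

We show that such a threshold need not exist (Theorem 2). For any step length factors allowed in [7], there is a coercive, real-analytic function with $0\prec\nabla^2f\preceq I$, in a large dimension, on which the coordinate-wise ES diverges with positive probability for every large $\lambda$. There is another such function with $\nabla^2f\succeq I$. The failure persists even if all six offspring are evaluated in every iteration. We also show that the super-martingale method does reach beyond separable problems (Theorem 1). It applies to strictly convex functions that have a minimizer and whose curvature along each coordinate is nearly constant.

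Convergence theories for ESs with continuous mutation cover self-adaptation on the sphere [1], other step length rules on scaling-invariant functions [15], and the elitist $(1+1)$-ES on broad classes of functions [4, 12]. The closest negative results that we know describe searches that stall. Rudolph [14] showed that an adaptive elitist method can be trapped at a local optimum. Hansen [6] showed that self-adaptation fails to enlarge the step length on linear functions when selection is too weak. Huang and Zhang [10] showed that probabilistic direct search can fail on convex functions when it samples too few directions. In the counterexamples of Powell [13] and of Bolte and Pauwels [2] for exact coordinate minimization, the objective values never increase. In our examples the problem is convex, the sample is arbitrarily large, and the objective values are unbounded.

Section 2 defines the ES and proves the convergence result. Section 3, which does not use that result, constructs the examples.

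## 2 Coordinate-wise self-adaptive (1, λ)-ES

### 2.1 A discrete ES

Figure 1 describes the ES, which we call Algorithm C. As in [8], each iteration searches along one random coordinate. We select the coordinate uniformly and keep one step length per coordinate. For $n=1$ this is Algorithm A of [7].

> Given $x_0\in\mathbf R^n$ and $\sigma_0\in(0,\infty)^n$
> For $t=0,1,\ldots$
>   Select $i$ uniformly from $\{1,\ldots,n\}$
>   For $k=1:\lambda$
>     $s^k=\sigma_{t,i}D_t^k$
>     $x^k=x_t+s^kB_t^ke_i$
>   End
>   $j=\arg\min_k f(x^k)$
>   $x_{t+1}=x^j$, $\ \sigma_{t+1,i}=s^j$, and $\sigma_{t+1,l}=\sigma_{t,l}$ for $l\ne i$
> End

**Fig. 1** Algorithm C. All random variables are independent, and $B_t^k$ is uniform on $\{-1,1\}$. Ties may be broken by any rule that does not depend on future iterations

We assume the following throughout. The inequalities for $\gamma$ and $\eta$ are those of [7].

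**Assumption 1.** *We have $1/2<\gamma<1<\eta<1/\gamma$, and $D_t^k$ takes the values $\gamma,1,\eta$ with fixed probabilities, each at least $\nu>0$.*

A coordinate with value $z$ and step length $\sigma$ has six *candidates*: $z\pm\gamma\sigma$, $z\pm\sigma$ and $z\pm\eta\sigma$. An iteration is *complete* if all six are generated. This event is independent of the past and of the selected coordinate, and
$$\Pr(\text{the iteration is not complete})\le 6(1-\nu/2)^\lambda. \tag{1}$$
Algorithm C is unchanged by strictly increasing transformations of $f$. It also commutes with multiplying a coordinate and its step length by a positive constant.

### 2.2 Super-martingale analysis

Let
$$\chi_0=\frac{\eta(1-\gamma^2)}{\gamma^2(\eta^2-1)}.$$
Assumption 1 gives $\chi_0>\eta>1$. For $\gamma=3/4$ and $\eta=5/4$, we have $\chi_0=140/81$.

**Theorem 1.** *Let $1\le\chi<\chi_0$. There exists $\lambda_0$, depending only on $\gamma,\eta,\nu,\chi$, with the following property. Suppose that $f\in C^2(\mathbf R^n)$ is strictly convex, has a minimizer $x^*$, and satisfies $L_i\le\partial_i^2f\le\chi L_i$ for some constants $L_1,\ldots,L_n>0$. Then for all $\lambda\ge\lambda_0$ and every initial state, $x_t\to x^*$ and $\sigma_t\to0$ almost surely.*

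The case $\chi=1$ includes every positive definite quadratic.

*Proof.* We use a quadratic version of Hart's super-martingale. Choose $w$ with $\chi\gamma^2/(1-\gamma^2)<w<\eta/(\eta^2-1)$, and let
$$Z_t=f(x_t)-f(x^*)+\frac w2\sum_iL_i\sigma_{t,i}^2.$$
Suppose that coordinate $i$ is selected. Put $q=L_i\sigma_{t,i}^2/2$ and $\varphi(u)=(f(x_t\pm u\sigma_{t,i}e_i)-f(x_t))/q$, with the sign chosen so that $G=-\varphi'(0)\ge0$. Then $2\le\varphi''\le2\chi$. The move $u$ changes $Z_t$ by $q\psi(u)$, where $\psi(u)=\varphi(u)+w(u^2-1)$.

Any best move $u^*$ lies in $\{-\gamma,\gamma,1,\eta\}$ and satisfies $\varphi(u^*)\le\varphi(\gamma)\le\chi\gamma^2-\gamma G$. For $0<v<u$ we have $\varphi(v)\le(v/u)\varphi(u)-v(u-v)$, so $\varphi(u)\le\varphi(v)$ implies $\varphi(u)\le-uv$. Hence
$$\psi(u^*)\le\max\{\chi\gamma^2-w(1-\gamma^2),\ -\gamma,\ w(\eta^2-1)-\eta\}<0.$$
Also $\psi(u^*)\le\chi\gamma^2+w(\eta^2-1)-\gamma G$. A convex combination of these two bounds gives $\psi(u^*)\le-k_1(1+G)$, while every move has $\psi(u)\le k_2(1+G)$. Here $k_1,k_2>0$ depend only on $\gamma,\eta,\chi$.

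By (1), the expected change of $Z_t$ given $i$ is at most $-k_1q(1+G)/2$ when $\lambda$ is large. Thus $Z_t$ is a nonnegative super-martingale [5]. Almost surely, $\{x_t\}$ is bounded and
$$\sum_t\sum_i\big(\sigma_{t,i}^2+\sigma_{t,i}|\partial_if(x_t)|\big)<\infty. \tag{2}$$
In particular, $\sigma_t\to0$.

Let $J(x)=\{i:\partial_if(x)=0\}$, and choose a limit point $\bar x$ with $|J(\bar x)|$ minimal. Suppose that $x_t$ does not converge to $\bar x$. For small $r>0$, the iterates then make infinitely many trips that start arbitrarily near $\bar x$ and end on first leaving the ball of radius $r$ about $\bar x$. We take $r$ so small that $\partial_if$ does not vanish on the closed ball for $i\notin J(\bar x)$.

The ends of these trips have a limit point $x'$ with $\|x'-\bar x\|=r$. By (2), the movement of each coordinate $i\notin J(\bar x)$ during a trip tends to zero, so $x'-\bar x$ is supported on $J(\bar x)$. Also $J(x')\subseteq J(\bar x)$, and equality holds by minimality. Thus $(\nabla f(x')-\nabla f(\bar x))^T(x'-\bar x)=0$, which contradicts strict convexity. Hence $x_t\to\bar x$.

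If $\partial_if(\bar x)\ne0$, then eventually every complete iteration that selects $i$ expands its step length. For large $\lambda$, (1) and the strong law of large numbers give $\sigma_{t,i}\to\infty$, a contradiction. So $\bar x=x^*$. □

### 2.3 Search dynamics

Theorem 1 works because the gain made while a step length expands pays for the uphill moves that this step length later forces. For general convex functions, the gain and the cost can arise on very different slopes. We write $z_+=\max\{z,0\}$.

*Example 1* Let $\gamma=3/4$, $\eta=5/4$ and
$$f(a,b)=-a-b+10(b-a)_++100(a-1)_+.$$
Consider a complete iteration that updates $a$, with step length $\sigma$. If $b\le a\le1-\eta\sigma$, then $\sigma$ expands and $f$ decreases by $\eta\sigma$. If $a=b=1$, then $a$ retreats below $b$ and $f$ increases by $11\gamma\sigma$. For $f+w\sigma$ to decrease in both cases, we would need $w<5$ and $w>33$.

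In this example the increase is temporary. To make it last, we use many pairs $(a,b)$, so that some pair almost always has $b>a$. We then arrange for this violation to raise the upper limits on all of the $a$ coordinates. The pairs expand their step lengths as they follow the rising limits, and so they produce still larger violations.

## 3 Divergence on convex problems

The following theorem is our main result. Its proof is completed at the end of this section.

**Theorem 2.** *There exist $n$ and $\lambda_1$, depending only on $\gamma,\eta,\nu$, with the following property. For every $\epsilon\in(0,1)$ there are real-analytic convex functions $f_1,f_2:\mathbf R^n\to\mathbf R$, each with a unique minimizer, that satisfy*
$$0\prec\nabla^2f_1\preceq I\qquad\text{and}\qquad\nabla^2f_2\succeq I.$$
*When Algorithm C is applied to either function with any $\lambda\ge\lambda_1$, the event*
$$\min_i\sigma_{t,i}\ge\eta^{t/(2n)}\quad\text{for all sufficiently large }t \tag{3}$$
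*has*

1. *probability at least $1-\epsilon$ if $x_0\in[-1,1]^n$ and $\sigma_0=(1,\ldots,1)$, and*
2. *positive probability from every initial state.*

Since $\|x_{t+1}-x_t\|$ is one of the step lengths, (3) implies that $\max\{\|x_t\|,\|x_{t+1}\|\}$ and $\max\{f(x_t),f(x_{t+1})\}$ tend to infinity exponentially fast.

In this section, $C$ and $\delta$ denote large and small positive constants that depend only on $\gamma$ and $\eta$. Their values may change from line to line.

### 3.1 The objective function

Let $\beta=21/20$, $\alpha=1/\beta$ and $\kappa=1/100$. Let $n=4m$, and divide the coordinates into $m$ *units* $(a_j,b_j,c_j,y_j)$. Put
$$P=\max_j\,(b_j-a_j)_+,\qquad Y=\max_j|y_j|,$$
and define
$$h(x)=\sum_{j=1}^m\Big[\big((a_j)_+^\beta-c_j\big)_+^{\beta^3}+(b_j-a_j)_+^\beta+\big(P^{\beta^2}-y_j\big)_+^\beta+\max\{c_j,\,2Y^\beta-c_j\}-a_j-b_j\Big]. \tag{4}$$
Every term is convex. The linear terms push $a_j$ and $b_j$ upward, and the first two terms oppose them when $a_j>(c_j)_+^\alpha$ or $b_j>a_j$. The third term pushes every $y_j$ upward when $P$ is large. The fourth pushes every $c_j$ upward when $Y$ is large.

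We call a continuous function $g$ *admissible* if $|g(x)-h(x)|/(1+\|x\|)^{1/2}$ is bounded.

**Lemma 1.** *For every $m$ there are real-analytic convex functions $g_1$ and $g_2>0$, each with a unique minimizer, such that $0\prec\nabla^2g_1\preceq I$, $\nabla^2g_2\succeq I$, and both $g_1$ and $g_2^{1/3}$ are admissible.*

*Proof.* The fourth term in (4) is at least $\max\{|c_j|,Y^\beta\}$. The first term plus $|c_j|/2$ is at least $(a_j)_+^\beta/2-1$. Writing $-a_j-b_j=-2a_j-(b_j-a_j)$, we see that the $j$th summand is at least
$$|a_j|+|b_j-a_j|+(|c_j|+|y_j|)/4-C.$$
So $h$, and every admissible function, grows at least linearly.

Since $h$ is convex and $|h(x)|=O((1+\|x\|)^{\beta^4})$, its subgradients are $O((1+\|x\|)^{\beta^4-1})$. The Moreau envelope $h_1(x)=\min_v\{h(v)+\|x-v\|^2/2\}$ is convex and has a 1-Lipschitz gradient [11]. For any subgradient $p$ of $h$ at $x$, we have $0\le h(x)-h_1(x)\le\|p\|^2/2$. As $2(\beta^4-1)<1/2$, the function $h_1$ is admissible.

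Let $g_1$ be the convolution of $h_1$ with the standard Gaussian density. It is real-analytic, $0\preceq\nabla^2g_1\preceq I$, and $0\le g_1-h_1\le n/2$. Suppose that $v^T\nabla^2g_1v=0$ at some point, with $v\ne0$. Then $v^T\nabla^2h_1v=0$ almost everywhere, so $g_1$ is affine along $v$. This contradicts its growth. Hence $\nabla^2g_1\succ0$, and $g_1$ has a unique minimizer.

Finally, choose $k$ with $g_1+k\ge1$, and let $g_2=(g_1+k)^3+\|x\|^2$. Then $\nabla^2g_2\succeq I$, and
$$0\le g_2^{1/3}-(g_1+k)\le\frac{\|x\|^2}{3(g_1+k)^2},$$
which is bounded. □

From now on the objective is an admissible function $g$. We divide the iterations into consecutive *windows* of $nT$ iterations, where the integer $T\ge8$ is chosen later.

The *defect* of a coordinate $(z,\sigma)$ relative to a scale $S>0$ is
$$V(z,\sigma;S)=\max\Big\{\log\frac{|z|+\sigma}{S},\ \log\frac S\sigma\Big\}\ge0.$$
Any update changes $\sigma$ and $|z|+\sigma$ by factors in $[1/4,4]$, so it changes the defect by at most $\log4$. Replacing $S$ by $S'$ changes the defect by at most $|\log(S/S')|$.

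**Definition 1.** *Let $d(X)$ be the largest defect in the current state, where the $c_j$ and $y_j$ are measured relative to $X$, and the $a_j$ and $b_j$ relative to $X^\alpha$. The state is $X$-scaled if $d(X)\le\kappa\log X$.*

**Definition 2.** *An update from $(z,\sigma)$ to $(z',\sigma')$ follows the ceiling $H$ if*

(F1) *$z'$ is at least as large as every candidate that is at most $H$, and*

(F2) *$z'\le H+\sigma'/4$ or $z'=z-\eta\sigma$.*

The next lemma contains all that we need to know about $g$.

**Lemma 2.** *Fix $m$, $T$ and $g$, and let $X$ be sufficiently large. If a window starts in an $X$-scaled state, then the following hold in each of its complete iterations.*

1. *An update of $a_j$ follows the ceiling $(c_j)_+^\alpha$, and an update of $b_j$ follows the ceiling $a_j$.*
2. *If $Y\ge X^{1-2\kappa}$, an update of $c_j$ selects the largest candidate.*
3. *If $P\ge X^{\alpha-2\kappa}$, an update of $y_j$ selects the largest candidate.*

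*Proof.* In this proof, implied constants may depend on $m,T,g$. Throughout the window, candidates for $c_j,y_j$ are $O(X^{1+\kappa})$ and candidates for $a_j,b_j$ are $O(X^{\alpha+\kappa})$. All step lengths are $\Omega(X^{\alpha-\kappa})$. Thus $|g-h|=O(X^{(1+\kappa)/2})=o(\sigma)$ at every candidate. Distinct candidates differ by at least $\delta\sigma$. So if $h$ has slope at most $-1$ between two candidates, then $g$ prefers the larger one.

*Part 1.* Let $H$ be the stated ceiling. Along the selected coordinate we write $h=h_++h_-$, where $h_+$ is nondecreasing and is constant on $(-\infty,H]$, and $h_-$ has slopes in $[-\Lambda,-1]$ on the interval spanned by the candidates. Such a decomposition gives (F1).

For $b_j$, take $h_-=-b_j$ and $\Lambda=1$. The slope of $h_+$ at $H+v$, for $v>0$, is at least $v^{\beta-1}$.

For $a_j$, let $h_+$ be the first term of the $j$th summand. Since $(H+v)^\beta-c_j\ge v^\beta$, its slope at $H+v$ is at least $v^{\beta^4-1}$. Differentiating the remaining terms shows that we may take $\Lambda=O(X^{(\alpha+\kappa)(\beta^3-1)})$.

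We have $(\alpha-\kappa)(\beta^4-1)>0.2>(\alpha+\kappa)(\beta^3-1)$. So in both cases the slope of $h_+$ beyond $H+\sigma/16$ is at least some $\Lambda'$, with $\Lambda'/\Lambda\to\infty$ as $X\to\infty$. Consider a candidate above $H+\sigma/8$ other than $z-\eta\sigma$. Its $h$-value exceeds that of $z-\eta\sigma$ by at least $\delta\sigma\Lambda'-4\sigma\Lambda\ge\sigma$, so it is not selected. Since $\sigma'\ge\sigma/2$, this gives (F2).

*Part 2.* Since $\beta(1-2\kappa)>1+\kappa$, all candidates for $c_j$ are below $Y^\beta$. There the slope of $h$ is at most $-1$.

*Part 3.* Since $\beta^2(\alpha-2\kappa)>1+\kappa$, we have $P^{\beta^2}/X^{1+\kappa}\to\infty$. The third term of the $j$th summand has slope at most $-(P^{\beta^2}/2)^{\beta-1}$ in $y_j$. The other terms have total slope $O(X^{(1+\kappa)(\beta-1)})$. So the slope of $h$ is at most $-1$. □

### 3.2 Following a ceiling

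We first record three consequences of Definition 2. Call the moves to $z-\sigma$ and $z-\eta\sigma$ *falls*. By Assumption 1, we can fix $W$ with
$$1<\frac\gamma{1-\gamma}<W<\frac\eta{\eta-1}.$$

(a) If $z+\eta\sigma\le H$ or $z>H+3\sigma$, the update expands the step length.

(b) A fall occurs only if $z-\gamma\sigma>H$.

(c) Every move other than a fall increases $z-W\sigma$ by at least $\delta\sigma$.

Statements (a) and (b) follow from (F1), (F2) and $\eta<2$. Statement (c) follows from the choice of $W$, by checking the four moves.

Within a window we measure time in units of $n$ iterations, so time $u$ runs from $0$ to $T$ in steps of $1/n$. Let $E=T^{2/3}$. The next lemma shows that a coordinate recovers from any defect when its ceiling grows more slowly than a step length can expand.

**Lemma 3.** *Let $F\ge E$ and $S(u)=S_0\eta^{\alpha u}$. Suppose that a coordinate is updated $N(u)$ times before time $u$, where $|N(u)-u|\le F$ on $[0,T]$. Suppose that its updates follow ceilings $H(u)$ such that*
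$$|H(u)|\le e^FS(u)\ \text{ for all }u,\qquad H(u)\ge e^{-F}S(u)\ \text{ for }u\ge F. \tag{5}$$
*Let $V(u)$ be its defect relative to $S(u)$. Then*

1. *$V(u)\le(V(0)-\delta u)_++CF$ for all $u$.*
2. *If $H$ is nonnegative and nondecreasing and $V(0)\le F$, then $z(u)$ satisfies (5) in place of $H(u)$, with $CF$ in place of $F$.*

*Proof.* Fix $u$. Let $M$ be the larger of $|z(0)|+\sigma(0)$ and $e^FS(u)$. By (F2) and induction, $z\le M+\sigma/4$ up to time $u$. Just before a fall, (b) therefore gives $\sigma\le8M$ and $z\ge-M$. So $W\sigma-z\le CM$ just after a fall, and by (c) this bound holds at all times up to $u$. Together with $z\le M+\sigma/4$, it gives $|z|+\sigma\le CM$. Hence
$$\log\frac{|z(u)|+\sigma(u)}{S(u)}\le(V(0)-\alpha u\log\eta)_++CF.$$

For the lower bound on $\sigma$, let $u_0$ be the last time in $[0,u]$ at which $\sigma\ge e^{-3F}S$, or $0$ if there is none. Suppose that non-expanding updates are made at times $u_1<u_2$ in $(u_0,u)$, with $u_1\ge F$. By (a), $|z-H|\le3\sigma$ at both times. There are at most $T+F$ moves between them, each of length at most $e^{-3F}S(u_2)$. Thus
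$$e^{-F}S(u_2)\le H(u_2)\le e^FS(u_1)+(T+F+6)e^{-3F}S(u_2).$$
The last term is at most $e^{-F}S(u_2)/2$, so $u_2-u_1\le CF$. It follows that at most $CF$ updates between $u_0$ and $u$ fail to expand. Therefore
$$\log\frac{S(u)}{\sigma(u)}\le\log\frac{S(u_0)}{\sigma(u_0)}-(1-\alpha)(u-u_0)\log\eta+CF.$$
Either $u_0=0$ or the first term on the right is at most $3F$. This proves part 1.

For part 2, any move other than a fall results in $z\le H+\sigma/4$. Since $H$ is nondecreasing, (b) shows that the next move is not a fall either. So all falls precede all other moves, and before each fall $\gamma\sigma<z\le z(0)$. With (c), this gives $z-W\sigma\ge-C(|z(0)|+\sigma(0))$ at all times. By part 1,
$$z(u)\ge e^{-CF}S(u)-Ce^FS_0.$$
The second term is at most half of the first once $u$ exceeds a suitable multiple of $F$. The upper bound on $|z(u)|$ follows from part 1. □

For a given unit, let $V_c$ be the defect of $c$ relative to its own step length $\sigma_c$. Let $V_a$ and $V_b$ be the defects of $a$ and $b$ relative to $\sigma_c^\alpha$. The unit is *good* if $V_a,V_b,V_c\le T$. The next lemma shows that a bounded sequence of updates forces a good unit to make the retreat seen in Example 1.

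**Lemma 4.** *There exists $\ell$, depending only on $\gamma,\eta,T$, with the following property. Start from a good unit and repeatedly apply this rule: update $b$ if $b<a-\gamma\sigma_a/2$, and otherwise update $a$. Stop when $a$ moves downward. If the updates of $a$ and $b$ follow the ceilings $c_+^\alpha$ and $a$, then the rule stops within $\ell$ updates. At that point $b-a\ge\gamma^\ell\sigma_a^0/2$, where $\sigma_a^0$ is the initial value of $\sigma_a$.*

*Proof.* Measure $a$, $b$ and their step lengths in units of $\sigma_c^\alpha$. Initially $|a|,|b|\le e^T$ and $\sigma_a,\sigma_b\in[e^{-T},e^T]$. The ceiling $H=c_+^\alpha$ is fixed and lies in $[0,e^T]$.

We first bound the number of updates of $a$. By (F2), an upward move must start below $H$. So $a$ makes at most $2e^{2T}+1$ upward moves before its step length first contracts. If it moves up by $\gamma\sigma_a$, then (F1) shows that it started less than $\sigma_a$ below $H$. Since $\gamma>1/2$, there is $k$ with $\gamma+\cdots+\gamma^k\ge1$. After $k$ upward moves beginning with this one, $a>H$, and the next move is downward.

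Now consider a run of updates of $b$, during which $a$ and $v=\gamma\sigma_a/2$ are fixed. While $b<a-v$ there are no falls, and $\sigma_b$ expands whenever $\eta\sigma_b\le v$. Thus $\sigma_b$ stays above the smaller of $\gamma v/\eta$ and its value at the start of the run. By (c), each update increases $b-W\sigma_b$ by at least $\delta\sigma_b$, and this quantity is below $a$ until the run ends.

The length of the run is therefore bounded in terms of upper bounds on $|a|,|b|,\sigma_b$ and lower bounds on $\sigma_a,\sigma_b$ at its start. Each update changes $\sigma$ and $|z|+\sigma$ by a bounded factor, so induction over the boundedly many runs gives $\ell$.

Before the last update we have $b\ge a-\gamma\sigma_a/2$, and that update lowers $a$ by at least $\gamma\sigma_a$. This proves the last claim. □

### 3.3 Analysis of a window

We now show that when $m$ is large, the random selection of coordinates carries out this rule in some unit.

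Begin each window with $\ell$ *stages* of $\lfloor n/(\ell T)\rfloor$ iterations each. We call these stages the *opening*; it lasts at most $1/T$ units of time. At the start of each stage, a *script* for a unit names one of its coordinates, or none, based on the past. The unit *obeys* its script if, in each stage, the named coordinate is selected exactly once and no other coordinate of the unit is selected, and if the unit is not selected after the opening. Scripts are only a device of the analysis and do not affect Algorithm C.

**Lemma 5.** *Fix $T$ and $\ell$. Suppose that at least $m/2$ units are given scripts at the start of a window. Conditional on the past, the probability that none of them obeys is $O(1/m)$, with a constant depending only on $T$ and $\ell$.*

*Proof.* Treat the remainder of the window as one more stage. For large $m$, each unit meets its requirement in a given stage with conditional probability at least some $p=p(T,\ell)>0$.

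Suppose that $M$ units have obeyed so far. The number that also obey in the next stage has conditional mean at least $pM$. It is a function of at most $nT$ independent selections, each of which affects it by at most 2. By the Efron–Stein inequality [3], its variance is at most $2nT$. So it is at least $pM/2$, except with probability at most $8nT/(pM)^2$. Applying this to the $\ell+1$ stages leaves at least $(p/2)^{\ell+1}m/2$ units, except with probability $O(1/m)$. □

We use two families of scripts. In the first, every unit updates $y$ once if $|y|<\gamma\sigma_y/2$, and otherwise does nothing. Any unit that obeys ends with $|y|$ at least $\gamma/2$ times its initial value of $\sigma_y$. In the second family, every good unit uses the rule of Lemma 4 for at most $\ell$ updates.

A window is *rich* if at least $m/2$ units are good at its start. It is *regular for unit $j$* if

(R1) every iteration is complete;

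(R2) some unit obeys its first script and, if the window is rich, some good unit obeys its second script;

(R3) unit $j$ is not selected during the opening; and

(R4) each coordinate of unit $j$ satisfies $|N(u)-u|\le E$ on $[0,T]$.

Given $T$, we choose $m$ so that (R2) fails with probability at most $1/T$. By (1), we can then choose $\lambda_1$ so that the same is true of (R1) for all $\lambda\ge\lambda_1$. Condition (R3) fails with probability at most $4/T$. By Kolmogorov's inequality, (R4) fails with probability at most $4T/E^2=4E/T$.

Let $N_j$ be the number of selections of unit $j$ in the window. Put $Q_j=0$ if the window is regular for $j$, and $Q_j=T+N_j$ otherwise. Since $T+N_j\le5T+|N_j-4T|$, we have
$$\mathbf E(Q_j\mid\text{past})\le5T\cdot\frac{10E}T+2\sqrt T\le52E. \tag{6}$$
This bound holds from every state and for every $\lambda\ge\lambda_1$.

**Lemma 6.** *Suppose that a window starts in an $X$-scaled state, with $X$ sufficiently large. For unit $j$, let $V$ and $V'$ denote defects at the start and end of the window, and let $\hat V=\min\{V,T\}$. Then*
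$$\begin{aligned}
V_c'&\le V_c-\delta\hat V_c+C(E+Q_j),\\
V_a'&\le V_a-\delta\hat V_a+C(E+Q_j+\hat V_c),\\
V_b'&\le V_b-\delta\hat V_b+C(E+Q_j+\hat V_c+\hat V_a).
\end{aligned} \tag{7}$$
*If the window is regular for $j$, then every update of $c_j$ expands its step length. If it is also rich, then so does every update of $y_j$.*

*Proof.* Each defect changes by at most $CN_j$. This proves (7) if the window is not regular for $j$, so suppose that it is regular.

The units in (R2) do not move after the opening. For large $X$, we therefore have $Y\ge X^{1-2\kappa}$ from then on. If the window is rich, Lemmas 2 and 4 also give $P\ge X^{\alpha-2\kappa}$. By (R3) and Lemma 2, every update of $c_j$ selects the largest candidate. In a rich window the same holds for $y_j$.

It follows that
$$c(u)=c(0)+\sigma_c(0)(\eta+\cdots+\eta^{N(u)}),\qquad\sigma_c(u)=\sigma_c(0)\eta^{N(u)}.$$
Hence $|c(u)|\le|c(0)|+C\sigma_c(u)$, and so $V_c'\le(V_c-\delta T)_++CE$. Since $(V-\delta T)_+\le V-\delta\hat V$ for $\delta\le1$, this is the first inequality.

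Let $S(u)=\sigma_c(0)^\alpha\eta^{\alpha u}$, which is within a factor $e^{CE}$ of $\sigma_c(u)^\alpha$. We have $c(u)\ge\sigma_c(u)/2$ once $\eta^{N(u)}\ge2e^{V_c}$. Thus the ceiling $c(u)_+^\alpha$ is nonnegative, is nondecreasing, and satisfies (5) with $F=C(E+V_c)$. Part 1 of Lemma 3 gives
$$V_a'\le(V_a-\delta T)_++C(E+V_c).$$
Apply part 2 with $F$ increased by $V_a$. It shows that $a(u)$, which is the ceiling for $b$, satisfies (5) with $F=C(E+V_c+V_a)$. Part 1 then gives
$$V_b'\le(V_b-\delta T)_++C(E+V_c+V_a).$$
These bounds imply the last two inequalities in (7) when the defects in the final parentheses are at most $T$. If one of those defects exceeds $T$, the corresponding inequality holds because each defect changes by at most $CN_j\le CT$. □

### 3.4 Analysis of the step lengths

Irregular windows occur infinitely often. However, the defect that they cause accumulates at an average rate of only $O(T^{2/3})$ per window, while the defect allowed by Definition 1 grows by $\kappa T\log\eta$ per window. The following proposition makes this precise.

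**Proposition 1.** *There exist $T$, $m$ and $\lambda_1$, depending only on $\gamma,\eta,\nu$, with the following property. For every admissible $g$, every $\epsilon>0$ and every $K\ge1$, there exists $X_*$ such that the following holds whenever $X_0\ge X_*$, $\lambda\ge\lambda_1$, and the initial state has $d(X_0)\le K$. With probability at least $1-\epsilon$, window $R$ starts in an $X_R$-scaled state for every $R\ge0$, where $X_R=X_0\eta^{RT}$.*

*Proof.* We fix $T$ at the end, and choose $m$ and $\lambda_1$ from it as in Sect. 3.3. Let $Q_j(r)$ be the value of $Q_j$ in window $r$. We have $0\le Q_j(r)\le(n+1)T$. By (6) and Azuma's inequality, the probability that
$$\sum_{r<R}Q_j(r)\le53ER+A\qquad\text{for all }R\text{ and }j \tag{8}$$
fails is at most
$$m\sum_{R\ge1}\exp\Big(-\frac{(ER+A)^2}{2R(n+1)^2T^2}\Big).$$
Choose $A>0$ so that this is at most $\epsilon$. This choice does not depend on $\lambda$ or $X_0$. We assume (8), and the remainder of the proof is deterministic.

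Window 0 starts in an $X_0$-scaled state if $X_*$ is large. Suppose that windows $0,\ldots,R-1$ start in scaled states, and let $\Delta=ER+A+K$. The initial values of $V_c,V_a,V_b$ are at most $2K$. Sum the three inequalities in (7) over these windows, in the order given, substituting each result into the next. For every unit, and for each $V\in\{V_c,V_a,V_b\}$, we obtain
$$V(R)+\sum_{r<R}\min\{V(r),T\}\le C\Delta, \tag{9}$$
where $V(r)$ now denotes the value at the start of window $r$.

By (9), each unit fails to be good at the start of at most $C\Delta/T$ of these windows. In a window that is not rich, more than half of the units fail to be good. So at most $C\Delta/T$ of these windows are not rich.

Let $z$ be one of the coordinates $c_j$ or $y_j$, and let $N$ be its total number of updates so far. By (R4) and (8), $|N-RT|\le C\Delta$. By Lemma 6, a non-expanding update of $z$ occurs only in a window that is irregular for $j$, or in a regular window that is not rich. Windows of the first kind contain at most $C\Delta$ updates of $z$ in total, by (8). Those of the second kind contain at most $2T$ each. So at most $C\Delta$ updates of $z$ fail to expand.

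At the start of window $R$, we therefore have
$$\sigma\ge X_Re^{-C\Delta},\qquad|z|+\sigma\le C\eta^Ne^KX_0\le X_Re^{C\Delta}.$$
Combining these bounds with (9) for $V_a$ and $V_b$ gives
$$d(X_R)\le C_*(T^{2/3}R+A+K),$$
where $C_*$ depends only on $\gamma$ and $\eta$.

Choose $T$ so that $C_*T^{2/3}\le\kappa T\log\eta$. Choose $X_*$ so that Lemma 6 applies for all $X\ge X_*$ and $C_*(A+K)\le\kappa\log X_*$. Then $d(X_R)\le\kappa\log X_R$, which completes the induction. □

*Proof* **(Theorem 2).** Take $n=4m$ and $\lambda_1$ from Proposition 1, and take $g_1,g_2$ from Lemma 1. Algorithm C behaves identically on $g_2$ and $g_2^{1/3}$, so the proposition applies to both functions. On the event that it describes, all step lengths in window $R$ are at least $\gamma^{nT}X_R^{\alpha-\kappa}$. Since $\alpha-\kappa>1/2$, this implies (3).

Let $K=\log(3+2\eta/(\eta-1))$, and choose $X_0\ge1$ large enough for both functions and the given $\epsilon$. Let $M$ be the diagonal matrix with entries $X_0$ for the $c_j,y_j$ and $X_0^\alpha$ for the $a_j,b_j$. Define
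$$f_1(x)=X_0^{-2}g_1(Mx),\qquad f_2(x)=g_2(Mx).$$
These functions satisfy the stated Hessian bounds. The matrix $M$ maps each initial state in part 1 to a state with $d(X_0)\le\log2\le K$. This proves part 1.

For part 2, it suffices to consider $g_1$ and $g_2$ from an arbitrary state. Take a sufficiently large $X$, and for each coordinate let $S$ be its scale, $X$ or $X^\alpha$. Any finite sequence of moves has positive probability, because all $\lambda$ offspring may coincide. In each coordinate, make the move $+\eta\sigma$ until $\sigma\in[S,2S]$, which is possible since $\eta<2$. The coordinate then satisfies $|z|\le S+2S\eta/(\eta-1)$. So the resulting state has $d(X)\le K$, and Proposition 1 applies from that state. □

## 4 Discussion

The theory in [7, 8] guarantees convergence for all sufficiently large populations. Theorems 1 and 2 show how far that guarantee extends for Algorithm C. Among strictly convex functions with a minimizer, neither non-separability nor ill-conditioning is an obstacle if the curvature along each coordinate lies between two close bounds. However, an upper bound on the curvature is not sufficient by itself, and neither is a lower bound. For the functions of Theorem 2 and large $\lambda$, there is no nonnegative super-martingale that tends to infinity with the step lengths. So no change to the form of $Z_t$ can repair the argument.

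The divergence estimates use $\lambda$ only to ensure that most iterations are complete. Part 1 of Theorem 2 therefore also holds when all six candidates are always evaluated. The cause of the failure is that a selected coordinate must move, at a step length that it acquired under different conditions. Retaining the parent as a candidate would keep the iterates in the initial level set and exclude this behavior.

Several questions remain. Our dimension is very large, and we do not know whether divergence is possible in the plane. We prove that one of any two consecutive iterates is eventually far from the minimizer, but not that the whole sequence tends to infinity. We also make no claim for $\lambda<\lambda_1$, or for ESs that share one step length among all coordinates. Finally, our examples have unbounded condition numbers, and the proof uses this to absorb long runs of irregular windows. It remains open whether Algorithm C can diverge for all large $\lambda$ on a single function that is strongly convex and also has a Lipschitz gradient.
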